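\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dphi}{\mathcal D_\phi^\pi}
\newcommand{\bpi}{\overline\pi}
\newcommand{\ints}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fpi}[1]{\lVert #1\rVert_{F,\pi}}
\numberwithin{equation}{section}

\title{Max--min partition design for Gibbs averaging\\ of finite Markov chains}
\author{Claude}
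\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a finite transition matrix with stationary distribution $\pi$, and let $G$ be the Gibbs kernel of a partition into $k$ blocks. Choi and Wang select the partition to minimize the worst-case Bregman divergence of $GPG$ from stationarity. We exchange the two optimizations, so that the partition may depend on $P$, and require all block masses to be within a factor two of $1/k$. Let $\pi_1\ge\pi_2\ge\cdots$ be the state masses, and assume $2\le k\le1/(2\pi_1)$. For baselines with mean holding probability at most $h$, where $2\pi_1\le h\le1$, we determine the max--min value up to constant factors for relative entropy and for the power generators $u^p$ with $1<p\le2$. Its order depends on $\pi$ only through the $k^2$ largest masses. For the squared weighted Frobenius distance, it is $kh^2+k^2\sum_{r\le k^2}\pi_r^2$. For $p>2$, the corresponding upper bound holds, and it is sharp when these masses are comparable. One partition gives all the upper bounds, and $P$ need not be reversible. The main tool is a rounding theorem of Beck--Fiala type for flows between blocks. It implies that every weighted graph of maximum weighted degree $D$ has a partition into $k$ parts in which the weight inside each part and between each pair of parts is within $O(D)$ of its mean under random labelling, uniformly in $k$.
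\end{abstract}

\section{Introduction}

Let $\pi$ be a probability distribution of full support on a set $\X$ of $N$ states, and let $P$ be a transition matrix with $\pi P=\pi$. A partition $\mathcal O$ of $\X$ into $k$ blocks induces a Gibbs kernel $G$, which resamples from $\pi$ within the current block, and an averaged kernel $GPG$. Choi and Wang \cite{CW} assess this kernel by a Bregman divergence $\Dphi(GPG\|\Pi)$, where $\Pi$ draws independently from $\pi$. They prove that its maximum over all baselines $P$ is $\Dphi(G\|\Pi)$, and they design partitions by solving or approximating
\begin{equation}\label{eq:minmax}
\min_{\mathcal O}\ \max_P\ \Dphi(GPG\|\Pi).
\end{equation}

In \eqref{eq:minmax} the baseline is chosen last, and a worst baseline never leaves its block. In applications the baseline is given first. This suggests the question with the opposite order: how close to stationarity can every baseline be brought by a partition chosen for it?

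Two restrictions give the question content. If one block carries almost all the mass, a $G$-move is essentially a draw from $\pi$. We therefore use the class $\mathcal B_k$ of \emph{balanced} partitions, whose $k$ block masses lie in $[1/(2k),2/k]$. Also, $GIG=G$ for every partition, so we keep track of the mean holding probability $h(P):=\sum_x\pi(x)P(x,x)$. The quantity we study is
\begin{equation}\label{eq:value}
\mathcal V_\phi(\pi,k,h):=\sup_{P:\ \pi P=\pi,\ h(P)\le h}\ \min_{\mathcal O\in\mathcal B_k}\Dphi(GPG\|\Pi).
\end{equation}
For relative entropy, the divergence is the amount by which the entropy rate of $GPG$ falls short of $H(\pi)$. Thus \eqref{eq:value} also measures how nearly a balanced partition can attain the upper bound in \cite[Remark~3.6]{CW}.

Partitions for Gibbs averaging have been studied from several directions. Choi, Lim, and Wang \cite{CLW} find the Gibbs kernel closest to $\Pi$ in relative entropy and describe the baselines for which it gives $GPG=\Pi$. Lim and Choi \cite{LC} develop algorithms that select two blocks for a given baseline. The spectral method of \cite{CWspec} selects $k$ blocks for the kernel $GP$, with guarantees expressed through a $k$-means distortion that depends on the instance. Here we seek a bound that holds for all baselines, together with baselines showing that it cannot be improved.

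The upper bound requires a partition in which all $k^2$ flows between blocks are close to their means under random labelling. For graphs, this is a problem about judicious partitions. Bollob\'as and Scott \cite[Theorem~3.2]{BS} obtain a bounded error when the degrees are bounded. For $\ell$ graphs with $m$ edges each and maximum degree $D\le m/(9\ell^2k^4)$, K\"uhn and Osthus \cite{KO} obtain the error $D^{1/4}m^{3/4}$. They also report an error $D^3$, due to Rautenbach and Szigeti, for simultaneous large cuts in two graphs. Gutin, Nielsen, Yeo, and Zhou \cite{GNYZ} give an optimal upper bound, with error linear in $D$, for the weights inside the parts. We need two-sided bounds for all pairs of parts, linear in $D$ and uniform in $k$, and we know of no earlier result of this kind.

Our rounding procedure uses the lemma of Beck and Fiala \cite{BF}. From B\'ar\'any and Grinberg \cite{BG} it takes the idea of keeping few variables fractional while new ones arrive, and from multicolour discrepancy \cite{DS} it takes the recursive splitting of the labels. These methods control linear functions of the labels. Flows are quadratic, and the new work lies in controlling interactions between variables that are rounded together.

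Write $\pi_1\ge\cdots\ge\pi_N$ for the state masses, with $\pi_r:=0$ for $r>N$. Our main contributions are the following. The last two assume $2\le k\le1/(2\pi_1)$.
\begin{itemize}[leftmargin=*]
\item \textbf{A rounding theorem for block flows.}
For any fixed number of nonnegative matrices on a common set, one labelling makes every block sum differ from its mean by at most a constant times the largest row or column sum. The constant is independent of $k$ and of the size of the set (Theorem~\ref{thm:rounding}).

\item \textbf{A partition adapted to the baseline.}
Every $\pi$-stationary $P$ has a balanced partition such that
\[
(GPG)(x,y)=h(P)G(x,y)+\bigl(1-h(P)\bigr)\pi(y)+O(k^2\pi_1)\,\pi(y)
\]
for all $x,y$. More precisely, the flow errors are weakly majorized by a constant multiple of $(\pi_1,\ldots,\pi_{k^2})$ (Theorem~\ref{thm:partition}). Neither reversibility nor irreducibility is required.

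\item \textbf{The max--min value.}
Let $\psi(z):=\phi(1+z)-\phi(1)-\phi'(1)z$ and $2\pi_1\le h\le1$. For $\phi(u)=u\log u$ and for $\phi(u)=u^p$ with $1<p\le2$, we prove
\[
\mathcal V_\phi(\pi,k,h)\asymp\frac{\psi(kh)}{k}+\frac1{k^2}\sum_{r=1}^{k^2}\psi(k^2\pi_r),
\]
with constants depending only on $\phi$ (Theorem~\ref{thm:value}). For $p>2$, we prove the upper bound for every $\pi$, and the lower bound when the $\min\{N,k^2\}$ largest masses are comparable. For uniform $\pi$ and $h=2/N$, the value has order $k^4/N^2$ when $k\le\sqrt N$, and it tends to zero exactly when $k=o(\sqrt N)$.
\end{itemize}

The absolute constants in our proofs are large, and we have not optimized them. The construction uses all the entries of $P$. The results describe what a partition can achieve per transition, and they do not account for the cost of finding it or of sampling from $G$.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:rounding} proves the rounding theorem, and Section~\ref{sec:partition} applies it to a baseline kernel. Section~\ref{sec:value} determines the max--min value and compares it with \eqref{eq:minmax}.

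\section{Preliminaries}\label{sec:prelim}

We write $\ints k:=\{1,\ldots,k\}$ and $z_+:=\max\{z,0\}$, and we denote the set of $\pi$-stationary transition matrices by $\mathcal S(\pi)$. For a matrix or vector $A$, the norms $\norm A_1$ and $\norm A_\infty$ are entrywise. The sum of the $r$ largest absolute values of the entries is denoted by $\norm A_{(r)}$. This is a norm, and
\begin{equation}\label{eq:top}
\norm A_{(r)}\le\min\{\norm A_1,\ r\norm A_\infty\}.
\end{equation}
The weighted Frobenius norm is given by $\Fpi A^2:=\sum_{x,y}\pi(x)A(x,y)^2/\pi(y)$. It is the Hilbert--Schmidt norm on $\ell^2(\pi)$ and is therefore submultiplicative.

\subsection{Partitions and flows}

For a partition $\mathcal O=(\mathcal O_i)_{i=1}^k$, put $\bpi(i):=\pi(\mathcal O_i)$ and regard $\bpi$ as a column vector. If $x\in\mathcal O_i$, then $G(x,y):=\one_{\{y\in\mathcal O_i\}}\pi(y)/\bpi(i)$. The matrix $G-\Pi$ is an orthogonal projection of rank $k-1$ on $\ell^2(\pi)$. For $P\in\mathcal S(\pi)$, define the flow matrix and its centered version by
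\[
F(i,j):=\sum_{x\in\mathcal O_i,\ y\in\mathcal O_j}\pi(x)P(x,y),
\qquad Y:=F-\bpi\,\bpi^{\top}.
\]
Multiplying out $GPG$ gives
\begin{equation}\label{eq:density}
\frac{(GPG)(x,y)}{\pi(y)}=\frac{F(i,j)}{\bpi(i)\bpi(j)}=1+\frac{Y(i,j)}{\bpi(i)\bpi(j)},
\qquad x\in\mathcal O_i,\ y\in\mathcal O_j.
\end{equation}

\subsection{Bregman generators}

As in \cite{CW}, a generator is a continuous convex function $\phi$ on $[0,\infty)$ that is continuously differentiable on $(0,\infty)$. We only need divergences from $\Pi$, which are defined by
\[
\Dphi(P\|\Pi):=\sum_{x,y}\pi(x)\pi(y)B_\phi\Bigl(\frac{P(x,y)}{\pi(y)},1\Bigr),
\qquad B_\phi(u,1):=\phi(u)-\phi(1)-\phi'(1)(u-1).
\]
The generator $u\log u$ gives relative entropy, and $u^2$ gives $\Fpi{P-\Pi}^2$.

Put $\psi(z):=B_\phi(1+z,1)$ for $z\ge0$. We call $\phi$ \emph{regular} if there is a constant $A\ge1$ such that
\[
\psi(2z)\le A\psi(z)\quad(z\ge0),
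\qquad A^{-1}\psi(z)\le B_\phi(1-z,1)\le A\psi(z)\quad(0\le z\le1).
\]
We call it \emph{subquadratic} if $\psi(z)/z^2$ is nonincreasing. The generators $u\log u$ and $u^p$, $p>1$, are regular. Indeed, the first condition follows from
\[
\psi(z)=z^2\int_0^1(1-\tau)\phi''(1+\tau z)\,d\tau.
\]
The second holds because $B_\phi(1\pm z,1)/z^2$ extend to positive continuous functions on $[0,1]$. The integral formula also shows that $u\log u$ and $u^p$, $1<p\le2$, are subquadratic. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\phi$.

For fixed $k$, set
\[
f(z):=k^{-2}\psi(k^2z),\qquad z\ge0.
\]
This function is convex and nondecreasing, with $f(0)=0$. Hence $f(y)+f(z)\le f(y+z)$, and $f(\lambda z)\le\lambda f(z)$ for $0\le\lambda\le1$. If $\phi$ is regular, then $f(y+z)\lesssim f(y)+f(z)$, and multiplying the argument of $f$ by a positive constant changes its value by a bounded factor. A balanced partition has $\bpi(i)\bpi(j)\in[1/(4k^2),4/k^2]$. For regular $\phi$, formula \eqref{eq:density} therefore gives
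\begin{equation}\label{eq:orlicz}
\Dphi(GPG\|\Pi)\asymp\sum_{i,j=1}^kf\bigl(|Y(i,j)|\bigr),\qquad\mathcal O\in\mathcal B_k.
\end{equation}

\subsection{Standard inequalities}

We use the following form of the Tomi\'c--Weyl inequality \cite[4.B.2]{MOA}. If $y,z\in[0,\infty)^n$ satisfy $\norm y_{(r)}\le\norm z_{(r)}$ for all $r\in\ints n$, then $\sum_rf(y_r)\le\sum_rf(z_r)$ for every nondecreasing convex $f$.

We also use the Hardy--Littlewood maximal inequality on $\R/\mathbb Z$. Let $\mu$ be a finite measure and $\lambda>0$. The centers of arcs $J$ with $\mu(J)>\lambda|J|$ form a set of Lebesgue measure at most $3\mu(\R/\mathbb Z)/\lambda$.

\begin{lemma}[Beck and Fiala \cite{BF}]\label{lem:BF}
Let $(A_x)_{x\in Q}$ be finitely many vectors with $\norm{A_x}_1\le2$, and let $\theta\in[0,1]^Q$. There is $\delta\in\R^Q$ such that $\theta+\delta\in\{0,1\}^Q$ and $\norm{\sum_x\delta_xA_x}_\infty\le2$.
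\end{lemma}

\begin{proof}
Let $Q'$ be the set of indices with $0<\theta_x<1$, and call a coordinate $i$ active if $\sum_{x\in Q'}|A_x(i)|>2$. If $Q'\ne\emptyset$, there are fewer than $|Q'|$ active coordinates. We can therefore move $(\theta_x)_{x\in Q'}$, preserving the active coordinates of $\sum_x\theta_xA_x$, until another $\theta_x$ reaches $0$ or $1$. Repeat until $Q'=\emptyset$. Once a coordinate is inactive, its remaining net change is at most $\sum_{x\in Q'}|A_x(i)|\le2$.
\end{proof}

\section{Rounding block flows}\label{sec:rounding}

Let $V$ be a finite set and $k\ge2$. A \emph{fractional labelling} $\xi$ assigns to every $x\in V$ a probability vector $\xi_x\in\R^k$. It is \emph{integral} at $x$ if $\xi_x$ is a point mass. For a nonnegative matrix $g$ indexed by $V\times V$, define
\begin{equation}\label{eq:Fg}
F_g(\xi):=\sum_{x\ne y}g(x,y)\,\xi_x\xi_y^\top+\sum_xg(x,x)\diag(\xi_x).
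\end{equation}
If the labels are drawn independently with laws $\xi_x$, then $F_g(\xi)(i,j)$ is the expected $g$-weight of the ordered pairs labelled $(i,j)$.

\begin{theorem}[Rounding theorem]\label{thm:rounding}
Let $w_1,\ldots,w_\ell$ be nonnegative matrices indexed by $V\times V$. Let $U\subseteq V$ and $\Delta>0$ satisfy
\[
\sum_{q=1}^\ell\sum_{y\in V}\bigl(w_q(x,y)+w_q(y,x)\bigr)\le\Delta,\qquad x\in U.
\]
Let $\xi$ be a fractional labelling with $\xi_x$ uniform on $\ints k$ for every $x\in U$. Then there is a fractional labelling $\xi'$, integral on $U$ and equal to $\xi$ outside $U$, such that
\[
\norm{F_{w_q}(\xi')-F_{w_q}(\xi)}_\infty\le10^6\,\ell\Delta,\qquad q\in\ints\ell.
\]
\end{theorem}

Linear algebra cancels the first-order effect of moving several vectors $\xi_x$ at once. It leaves a second-order error from pairs of points that move together. We first choose arrival times that make such pairs have total weight $O(k^2\ell\Delta)$. We then spread this weight over the $k^2$ pairs of labels by treating it as one more matrix to be rounded. That matrix has a second-order error of its own, but the error is at most half of its largest final flow and can be absorbed.

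\subsection{Arrival times}

Lov\'asz \cite{Lovasz} splits a graph into parts of small internal degree by minimizing a potential. The next lemma uses a different potential to obtain a similar property at all scales simultaneously.

\begin{lemma}[Spreading the neighbors of every point]\label{lem:times}
Let $s$ be a symmetric nonnegative matrix on a finite set $U$, with zero diagonal and row sums at most $1$. There are distinct times $T_x\in[0,1)$, $x\in U$, such that
\[
\sum_{y:\ |T_y-T_x|\le\tau}s(x,y)\le200\,\tau,\qquad x\in U,\quad\tau>0.
\]
\end{lemma}

\begin{proof}
For a finitely supported nonnegative sequence $u=(u_j)_{j\ge0}$, put
\[
\Psi(u):=\inf_{b\ge0}\Bigl\{b+\sum_j(u_j-b)_+^2\Bigr\}.
\]
This function is nonnegative and nondecreasing in each coordinate. The inequality $z_+^2\ge z-1/4$ and the choice $b=\max_ju_j$ give
\begin{equation}\label{eq:Psi-max}
\max_ju_j-\tfrac14\le\Psi(u)\le\max_ju_j.
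\end{equation}
Let $\zeta_j\ge0$ be bounded random variables, all but finitely many identically zero, with $\E\zeta_j\le\gamma$ for every $j$. Since $(y+z)_+^2\le(y_++z)^2$,
\[
\E(u_j+\zeta_j-b-\gamma)_+^2\le\E\bigl((u_j-b)_++\zeta_j-\E\zeta_j\bigr)^2\le(u_j-b)_+^2+\E\zeta_j^2.
\]
Using $b+\gamma$ in the infimum that defines $\Psi(u+\zeta)$, we obtain
\begin{equation}\label{eq:Psi-smooth}
\E\Psi(u+\zeta)\le\Psi(u)+\gamma+\sum_j\E\zeta_j^2.
\end{equation}

Identify $[0,1)$ with the circle $\R/\mathbb Z$, with distance $d$. For an injective placement $T$, define
\[
u_j(x):=2^j\sum_ys(x,y)\one_{\{d(T_x,T_y)\le2^{-j-1}\}},
\qquad\Phi(T):=\sum_{x\in U}\Psi(u(x)).
\]
Choose $T$ with $\Phi(T)\le\inf\Phi+1$. Fix $x$, and move it to a uniform random point $\omega$ of the circle. For $y\ne x$, let $u^-(y)$ be $u(y)$ with the contribution of $x$ deleted, and set
\[
\zeta_j(y):=2^js(x,y)\one_{\{d(\omega,T_y)\le2^{-j-1}\}}\one_{\{2^js(x,y)\le4\}}.
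\]
Each of the following events has probability at least $3/4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $y\ne x$, the new sequence at $y$ equals $u^-(y)+\zeta(y)$. Indeed, this can fail at $y$ only when $\omega$ lies in an arc of length at most $s(x,y)/4$ around $T_y$.
\item The nonnegative sum $\sum_{y\ne x}[\Psi(u^-(y)+\zeta(y))-\Psi(u^-(y))]$ is at most $36$. Indeed, $\E\zeta_j(y)\le s(x,y)$ and
\[
\sum_j\E\zeta_j(y)^2=\sum_{j:\ 2^js(x,y)\le4}2^js(x,y)^2\le8s(x,y).
\]
By \eqref{eq:Psi-smooth} the sum has mean at most $9$, and Markov's inequality applies.
\item The new sequence at $x$ is bounded by $12$. This is the maximal inequality for the measure with mass $s(x,y)$ at each $T_y$.
\end{enumerate}
Hence some $\omega$, distinct from all the $T_y$, satisfies all three conditions. The resulting placement has potential at most $\Phi(T)-\Psi(u(x))+48$. The choice of $T$ forces $\Psi(u(x))\le49$, so \eqref{eq:Psi-max} gives $u_j(x)\le50$ for all $j$.

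For $\tau\le1/2$, choose $j\ge0$ with $2^{-j-2}<\tau\le2^{-j-1}$. The sum in the statement is then at most $50\cdot2^{-j}\le200\tau$. For $\tau>1/2$, it is at most $1$.
\end{proof}

\subsection{The rounding algorithm}

By scaling, assume $\Delta=1$. For distinct $x,y\in U$, put
\[
s(x,y):=\sum_{q=1}^\ell\bigl(w_q(x,y)+w_q(y,x)\bigr),
\]
and set $s(x,x):=0$. Let $(T_x)_{x\in U}$ be the times given by Lemma~\ref{lem:times}.

\paragraph{The tree.}
Form a binary tree of subsets of $\ints k$ whose root is $\ints k$ and whose leaves are the singletons. Each internal node $v$ is split into children $v'$ and $v''$ of sizes $\lfloor|v|/2\rfloor$ and $\lceil|v|/2\rceil$. Both sizes lie in $[|v|/3,2|v|/3]$. At $v$ we keep
\[
K_v:=\bigl\lceil72\sqrt{|v|}\,\bigr\rceil
\]
sets of points, called \emph{queues}, which are initially empty. The internal nodes containing a label $i$ satisfy
\[
\sum_{v\ni i}|v|^{-1/2}\le\frac{2^{-1/2}}{1-\sqrt{2/3}}<4.
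\]
Consequently, with sums again over internal nodes,
\begin{equation}\label{eq:tree}
\sum_{v\ni i}\frac{K_v}{|v|}\le292,\qquad\sum_{v\ni i}\frac1{K_v}\le\frac1{18}.
\end{equation}

Let $a_v$ be the uniform probability vector on $v$, and let $b_v:=a_{v'}-a_{v''}$. Each point $x\in U$ will travel from the root to a leaf. It has $\xi_x=a_v$ when it enters $v$. While it is queued at $v$, it has
\[
\xi_x=\theta_xa_{v'}+(1-\theta_x)a_{v''},\qquad\theta_x\in[0,1],
\]
starting from $\theta_x=|v'|/|v|$. These vectors and $b_v$ vanish outside $v$, and their entries have absolute value at most $3/|v|$.

\paragraph{The auxiliary matrix.}
Fix $x\in U$, and list the points $y$ with $T_y>T_x$ in increasing order of $T_y$. Starting at $T_x$, give them consecutive open time intervals $J_{xy}$ of lengths $s(x,y)/200$. Lemma~\ref{lem:times}, with $\tau=T_y-T_x$, shows that
\begin{equation}\label{eq:intervals}
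J_{xy}\subseteq(T_x,T_y).
\end{equation}
We maintain a symmetric matrix $c$ on $V\times V$, initially zero. At times in $J_{xy}$ at which $x$ belongs to some queue, the common value $c(x,y)=c(y,x)$ grows at rate $200$. The matrix does not change in any other way. Thus $c$ vanishes outside $U\times U$, and $0\le c\le s$ on $U\times U$.

\paragraph{Moves.}
A \emph{move} of a queue $Q$ at $v$ replaces $\theta_x$ by $\theta_x+\delta_x$ for $x\in Q$, and hence replaces $\xi_x$ by $\xi_x+\delta_xb_v$. For $g\in\{w_1,\ldots,w_\ell,c\}$ and $x\in Q$, use the current values of $\xi$ and $c$ to define
\[
\alpha_x^g:=\sum_{y\in V\setminus Q}g(x,y)\xi_y,\qquad\beta_x^g:=\sum_{y\in V\setminus Q}g(y,x)\xi_y.
\]
By \eqref{eq:Fg}, the change in $F_g$ caused by the move is the sum of two parts. The \emph{internal part} is the change in the terms indexed by distinct $x,y\in Q$. The \emph{linear part} is
\begin{equation}\label{eq:linear}
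b_v\Bigl(\sum_{x\in Q}\delta_x\alpha_x^g\Bigr)^{\!\top}+\Bigl(\sum_{x\in Q}\delta_x\beta_x^g\Bigr)b_v^\top+\Bigl(\sum_{x\in Q}\delta_xg(x,x)\Bigr)\diag(b_v).
\end{equation}
Let $A_x$ be the concatenation of $\alpha_x^c=\beta_x^c$ and of the triples $(\alpha_x^{w_q},\beta_x^{w_q},w_q(x,x))$, $q\in\ints\ell$. It has $k+\ell(2k+1)\le4\ell k$ coordinates, and $\norm{A_x}_1\le2$.

\begin{algorithm}[H]
\caption{Rounding through a tree of queues}\label{alg:round}
\textbf{Input:} The matrices $w_q$, the labelling $\xi$, and the times $(T_x)_{x\in U}$.

\textbf{Output:} A labelling $\xi'$ that is integral on $U$.

\smallskip
\textbf{Routing.} A point $x$ entering an internal node joins a queue $Q$ at that node for which $\sum_{y\in Q}s(x,y)$ is smallest. After each move at $v$, the points with $\theta_x=1$ or $\theta_x=0$ leave their queue and enter $v'$ or $v''$, respectively, one at a time. A point entering a leaf is finished.
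\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Let time run from $0$ to $1$. At time $T_x$, the point $x$ enters the root. Then, while some queue $Q$ has more than $4\ell k$ members, choose $\delta\ne0$ with $\sum_{y\in Q}\delta_yA_y=0$. Scale it so that $\theta+\delta$ lies on the boundary of $[0,1]^Q$, and make this move. Moves take no time.
\item At time $1$, visit the internal nodes, with parents before children. Empty each queue at the current node by a single move, chosen by Lemma~\ref{lem:BF}.
\end{enumerate}
\end{algorithm}

The vector $\delta$ in Step~1 exists by linear dependence. Every move sends at least one point down the tree, so the algorithm terminates. Between arrival times, each queue has at most $4\ell k$ members. After Step~2, every point of $U$ is at a leaf.

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Run Algorithm~\ref{alg:round}, and let $L$ be the largest entry of $F_c(\xi')$, computed with the final matrix $c$. Fix an entry $(i,j)$. We bound the three ways in which this entry of $F_g$ can change.

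\emph{Linear parts.} The linear part \eqref{eq:linear} vanishes in Step~1. In Step~2, each of its three terms has entries of absolute value at most $6/|v|$. The first and third affect $(i,j)$ only if $i\in v$, and the second only if $j\in v$. There are at most $K_v$ such moves at $v$. By \eqref{eq:tree}, the linear parts change the entry by at most
\begin{equation}\label{eq:err-linear}
18\cdot292=5256.
\end{equation}

\emph{Internal parts.} Say that two points \emph{meet} at $v$ if they are queued at $v$ simultaneously, in the same queue or in different queues. Suppose that $x$ and $y$ meet at $v$, with $T_x<T_y$. Then $x$ belongs to some queue throughout $(T_x,T_y)$. By \eqref{eq:intervals}, $c(x,y)$ reaches $s(x,y)$ by time $T_y$ and is constant afterwards. Moreover, both points receive labels in $v$. Summing over unordered pairs gives
\[
2\sum_{\{x,y\}\text{ meeting at }v}s(x,y)\le\sum_{i',j'\in v}F_c(\xi')(i',j')\le|v|^2L.
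\]
Let $Z_v$ be the total $s$-weight of the unordered pairs that share a queue at $v$ at some moment. When a point enters $v$, its weight to the queue it joins is at most $1/K_v$ times its weight to all points queued at $v$. Therefore
\begin{equation}\label{eq:Zv}
Z_v\le\frac{|v|^2L}{2K_v}.
\end{equation}

While $x$ and $y$ share a queue at $v$, the vectors $\xi_x$ and $\xi_y$ change only through moves of that queue, and $g(x,y)$ and $g(y,x)$ are constant. The contributions of this pair to the internal parts at $v$ therefore telescope to a difference of two values of
\[
g(x,y)\xi_x\xi_y^\top+g(y,x)\xi_y\xi_x^\top.
\]
This matrix vanishes outside $v\times v$, and its entries lie between $0$ and $9(g(x,y)+g(y,x))/|v|^2$. The sum $g(x,y)+g(y,x)$ is at most $s(x,y)$ for $g=w_q$, and it equals $2s(x,y)$ for $g=c$. By \eqref{eq:Zv} and \eqref{eq:tree}, the net change in the entry from all internal parts is at most
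\begin{equation}\label{eq:err-internal}
\sum_{v\ni i}\frac{9Z_v}{|v|^2}\le\frac L4\quad\text{for }g=w_q,
\qquad\sum_{v\ni i}\frac{18Z_v}{|v|^2}\le\frac L2\quad\text{for }g=c.
\end{equation}

\emph{Growth of $c$.} While $c(x,y)$ grows during $J_{xy}$, the point $y$ has not arrived, so $\xi_y$ is uniform on $\ints k$. For fixed $x$, the intervals $J_{xy}$ are disjoint. Between arrivals, $F_c(\xi)(i,j)$ thus grows at rate at most
\[
\frac{200}{k}\sum_{x\text{ queued}}\bigl(\xi_x(i)+\xi_x(j)\bigr).
\]
The bound on queue sizes and \eqref{eq:tree} give
\[
\sum_{x\text{ queued}}\xi_x(i)\le\sum_{v\ni i}K_v\cdot4\ell k\cdot\frac3{|v|}\le3504\,\ell k,
\]
and the same holds for $j$. The total growth over $[0,1]$ is at most $1{,}401{,}600\,\ell$.

Initially $F_c=0$. Adding the three contributions at a largest entry of $F_c(\xi')$ gives
\[
L\le1{,}401{,}600\,\ell+5256+\frac L2,
\]
so $L\le3\cdot10^6\ell$. The matrices $w_q$ do not vary in time. By \eqref{eq:err-linear} and \eqref{eq:err-internal}, each entry of $F_{w_q}$ changes by at most $5256+L/4\le10^6\ell$.
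\end{proof}

\begin{corollary}[Simultaneous partitions of graphs]\label{cor:graphs}
Consider $\ell$ loopless graphs on a common vertex set $V$, with nonnegative edge weights and maximum weighted degree at most $D$. Write $e_q(S)$ and $e_q(S,S')$ for the weight of graph $q$ inside $S$ and between $S$ and $S'$. For every $k\ge2$, there is a partition of $V$ into possibly empty sets $V_1,\ldots,V_k$ such that, for all $q$ and all $i\ne j$,
\[
\Bigl|e_q(V_i)-\frac{e_q(V)}{k^2}\Bigr|\le10^6\ell^2D,
\qquad\Bigl|e_q(V_i,V_j)-\frac{2e_q(V)}{k^2}\Bigr|\le2\cdot10^6\ell^2D.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rounding} to the weighted adjacency matrices, with $U=V$ and $\Delta=2\ell D$.
\end{proof}

\begin{remark}[The factor $\ell$]
The linear Beck--Fiala bound does not depend on the number of constraints, but the factor $\ell$ in Theorem~\ref{thm:rounding} is necessary. Take $k=2$, and let $U=V$ consist of $\ell-1$ disjoint sets of $n$ points. For $q<\ell$, let $w_q$ be the identity matrix of the $q$th set. Let $w_\ell(x,y):=1/n$ for distinct points in the same set, so that $\Delta=4$ is admissible. If the $q$th set has $n/2+z_q$ points labelled $1$, then $w_q$ has error $|z_q|$. The $(1,2)$ entry for $w_\ell$ has error $|(\ell-1)/4-\sum_qz_q^2/n|$. As $n\to\infty$, one of these errors is at least $(\ell-1)/4-o(1)$.
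\end{remark}

\section{A partition adapted to the baseline}\label{sec:partition}

We apply the rounding theorem to states of comparable mass, one mass scale at a time. A few heavy states can then cause only a few large errors. Put
\[
M_r:=\pi_1+\cdots+\pi_r,\qquad C:=5\cdot10^8.
\]

\begin{theorem}[Majorization of the flow errors]\label{thm:partition}
Let $P\in\mathcal S(\pi)$ and $2\le k\le1/(2\pi_1)$. There is a partition $\mathcal O\in\mathcal B_k$ for which the matrix
\[
R:=F-h(P)\diag(\bpi)-\bigl(1-h(P)\bigr)\bpi\,\bpi^\top
\]
satisfies
\begin{equation}\label{eq:major}
\norm R_{(r)}\le CM_r,\qquad r\in\ints{k^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $h:=h(P)$, and let $a$ be the uniform probability vector on $\ints k$. Set $w_1(x,y):=\pi(x)P(x,y)$ and $w_2(x,y):=\pi(x)\one_{\{x=y\}}$. Both matrices have row and column sums $\pi$. If $\xi_x=a$ for all $x$, then
\[
F_{w_1}(\xi)=h\diag(a)+(1-h)aa^\top,\qquad F_{w_2}(\xi)=\diag(a).
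\]
For an integral labelling, the same two matrices are $F$ and $\diag(\bpi)$. The pairs with an endpoint in a set $S$ have $w_q$-weight at most $2\pi(S)$. Hence
\begin{equation}\label{eq:relabel}
\text{changing $\xi$ on $S$ changes $F_{w_q}(\xi)$ by at most $4\pi(S)$ in $\norm\cdot_1$.}
\end{equation}

\emph{Rounding by layers.} Start from the uniform labelling. Apply Theorem~\ref{thm:rounding} successively to the nonempty sets
\[
U_n:=\{x:2^{-n-1}<\pi(x)\le2^{-n}\},\qquad n\ge0,
\]
with $\ell=2$ and $\Delta=4\cdot2^{-n}$. The change $E_{q,n}$ in $F_{w_q}$ at layer $n$ satisfies
\[
\norm{E_{q,n}}_\infty\le8\cdot10^6\cdot2^{-n},\qquad\norm{E_{q,n}}_1\le4\pi(U_n).
\]
Fix $r$, and note that $M_r/r\ge\pi_r$. The layers with $2^{-n-1}\ge M_r/r$ contain only states of mass greater than $\pi_r$, so their total mass is at most $M_r$. Over the other layers, the sum of $2^{-n}$ is at most $4M_r/r$. By \eqref{eq:top}, the total change $E_q:=\sum_nE_{q,n}$ satisfies
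\begin{equation}\label{eq:layers}
\norm{E_q}_{(r)}\le4M_r+32\cdot10^6M_r\le C_1M_r,\qquad C_1:=33\cdot10^6.
\end{equation}

\emph{Restoring balance.} Call a block heavy if its mass exceeds $2/k$, and light if its mass is less than $1/(2k)$. Let $b$ be the number of such blocks after rounding. As long as one exists, move a state from a block of largest mass to a block of smallest mass. Before the move, the donor has mass greater than $1/k$ and the recipient has mass less than $1/k$. Since $\pi_1\le1/(2k)$, no block newly becomes heavy or light.

Each move takes mass from a heavy block or gives mass to a light block, and that block stays on the same side of $1/k$. The procedure therefore stops at a balanced partition. The total mass moved is at most the sum of the initial deviations from $1/k$ of the $b$ exceptional blocks. These deviations are absolute values of diagonal entries of $E_2$, and each exceeds $1/(2k)$.

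\emph{The final errors.} Suppose first that $r<b$. Then $r/(2k)\le\norm{E_2}_{(r)}\le C_1M_r$. The matrix $R$ is a difference of two nonnegative matrices with row sums $\bpi(i)\le2/k$. Hence $\norm R_{(r)}\le2r/k\le4C_1M_r$.

Suppose now that $r\ge b$. The mass moved is at most $\norm{E_2}_{(r)}\le C_1M_r$. Let $E_q'$ be the total change in $F_{w_q}$, including the restoration of balance. By \eqref{eq:relabel} and \eqref{eq:layers}, we have $\norm{E_q'}_{(r)}\le5C_1M_r$. With $e:=\bpi-a$, we have $E_2'=\diag(e)$ and
\[
R=E_1'-hE_2'-(1-h)\bigl(e\,\bpi^\top+a\,e^\top\bigr).
\]
The matrix $e\,\bpi^\top$ is a convex combination of matrices with one column equal to $e$ and all other columns zero. Thus $\norm{e\,\bpi^\top}_{(r)}\le\norm{E_2'}_{(r)}$, and the same holds for $a\,e^\top$. It follows that $\norm R_{(r)}\le15C_1M_r\le CM_r$.
\end{proof}

When $k^2\pi_1$ is small, the averaged chain thus retains little of the baseline other than its mean holding probability.

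\begin{corollary}[Approximation at every time]\label{cor:all-time}
For the partition of Theorem~\ref{thm:partition}, write $h:=h(P)$ and
\[
\eta:=2Ck\Bigl(\sum_{r=1}^{k^2}\pi_r^2\Bigr)^{1/2}\le2Ck^2\pi_1.
\]
Then, for all $x,y\in\X$ and every positive integer $t$,
\begin{align*}
\bigl|(GPG)(x,y)-hG(x,y)-(1-h)\pi(y)\bigr|&\le4Ck^2\pi_1\,\pi(y),\\
\Bigl|\Fpi{(GPG)^t-\Pi}-h^t\sqrt{k-1}\Bigr|&\le(h+\eta)^t-h^t.
\end{align*}
\end{corollary}

\begin{proof}
Let $E:=GPG-hG-(1-h)\Pi$. By \eqref{eq:density}, we have $E(x,y)/\pi(y)=R(i,j)/(\bpi(i)\bpi(j))$ on $\mathcal O_i\times\mathcal O_j$. The first inequality follows from \eqref{eq:major} with $r=1$. The Tomi\'c--Weyl inequality gives
\[
\Fpi E^2\le4k^2\sum_{i,j}R(i,j)^2\le\eta^2.
\]
Since $E(G-\Pi)=(G-\Pi)E=E$,
\[
(GPG)^t-\Pi=\bigl(h(G-\Pi)+E\bigr)^t=h^t(G-\Pi)+\sum_{j=1}^t\binom tjh^{t-j}E^j.
\]
The second inequality follows from $\Fpi{G-\Pi}=\sqrt{k-1}$ and $\Fpi{E^j}\le\eta^j$.
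\end{proof}

\section{The max--min value of partition design}\label{sec:value}

\begin{theorem}[Max--min value]\label{thm:value}
Let $\phi$ be regular, let $2\le k\le1/(2\pi_1)$, and let $0\le h\le1$. Then
\begin{equation}\label{eq:main}
\mathcal V_\phi(\pi,k,h)\lesssim\frac{\psi(kh)}{k}+\frac1{k^2}\sum_{r=1}^{k^2}\psi(k^2\pi_r).
\end{equation}
For each baseline, a single partition gives this bound for all regular generators. If $h\ge2\pi_1$, the reverse inequality also holds in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\phi$ is subquadratic;
\item $\pi_1\le\kappa\,\pi_{\min\{N,k^2\}}$, in which case the constant may also depend on $\kappa$.
\end{enumerate}
The reverse inequality remains valid if the supremum in \eqref{eq:value} is restricted to reversible ergodic baselines.
\end{theorem}

In terms of $f$, the right side of \eqref{eq:main} is $kf(h/k)+\sum_{r\le k^2}f(\pi_r)$.

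\subsection{The upper bound}

\begin{proof}[Proof of \eqref{eq:main}]
Let $h(P)\le h$, and take the partition of Theorem~\ref{thm:partition}, which does not depend on $\phi$. Then
\[
Y=h(P)\bigl(\diag(\bpi)-\bpi\,\bpi^\top\bigr)+R.
\]
The entries of the first term have absolute value at most $2h/k$ on the diagonal and at most $4h/k^2$ off it. By \eqref{eq:orlicz} and regularity,
\[
\Dphi(GPG\|\Pi)\lesssim kf(h/k)+k^2f(h/k^2)+\sum_{i,j}f\bigl(|R(i,j)|\bigr).
\]
Convexity gives $k^2f(h/k^2)\le kf(h/k)$. By \eqref{eq:major} and the Tomi\'c--Weyl inequality, the last sum is at most $\sum_{r\le k^2}f(C\pi_r)\lesssim\sum_{r\le k^2}f(\pi_r)$.
\end{proof}

\subsection{The lower bound}

Order the states as $x_1,\ldots,x_N$, with $\pi(x_r)=\pi_r$. The main example places triangles on the heaviest states and makes all other transitions by independent resampling. The resampling can cancel the flow on a triangle edge only if one of its two blocks carries much triangle flow. We use triangles because, however the blocks are divided into two classes, each triangle has an edge within one class.

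\begin{prop}[A baseline with triangles]\label{prop:triangles}
Let $n$ be an integer with $1\le n\le\min\{N/3,2^{-16}k^2\}$. Put $t_r:=\pi_{3r}/4$ for $r\in\ints n$, and let $\overline t$ be the average of these numbers. There is a reversible ergodic $P\in\mathcal S(\pi)$ with $h(P)\le\pi_1$ and the following property. For every $\mathcal O\in\mathcal B_k$, there is a set $\mathcal M\subseteq\ints n$ such that, for every generator,
\begin{equation}\label{eq:triangles}
\sum_{r\in\mathcal M}t_r^2\le\frac{n\overline t^{\,2}}{16},
\qquad\sum_{i,j}f\bigl(|Y(i,j)|\bigr)\ge\sum_{r\in\ints n\setminus\mathcal M}f(t_r/2).
\end{equation}
\end{prop}

\begin{proof}
Set $g(x,y):=t_r$ for distinct $x,y$ in the triple $\{x_{3r-2},x_{3r-1},x_{3r}\}$, $r\in\ints n$, and set $g(x,y):=0$ otherwise. Let
\[
\nu(x):=\pi(x)-\sum_yg(x,y)\ge\frac{\pi(x)}2,
\qquad\pi(x)P(x,y):=g(x,y)+\frac{\nu(x)\nu(y)}{\nu(\X)}.
\]
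This defines a reversible kernel with positive entries, and $h(P)=\sum_x\nu(x)^2/\nu(\X)\le\pi_1$.

Fix $\mathcal O\in\mathcal B_k$. Let $g_{ij}$ be the sum of $g$ over $\mathcal O_i\times\mathcal O_j$, and put $d_i:=\sum_jg_{ij}$ and $\rho_i:=2d_i/k$. Then $\sum_i\rho_i=12n\overline t/k$. Since $\nu(\mathcal O_i)=\bpi(i)-d_i$, $\nu(\X)\le1$, and $\bpi(i)\le2/k$,
\[
Y(i,j)\ge g_{ij}+\bigl(\bpi(i)-d_i\bigr)\bigl(\bpi(j)-d_j\bigr)-\bpi(i)\bpi(j)\ge g_{ij}-\rho_i-\rho_j.
\]
Call $(i,j)$ \emph{exposed} if $g_{ij}\ge2(\rho_i+\rho_j)$. An exposed pair has $Y(i,j)\ge g_{ij}/2$.

Two states of the $r$th triple have labels $i,j$, possibly equal, such that $\rho_i$ and $\rho_j$ are either both at most $t_r/4$ or both greater than $t_r/4$. Assign $r$ to one such ordered pair $(i,j)$. The numbers $t_r$ assigned to $(i,j)$ have sum at most $g_{ij}$. Let $\mathcal M$ be the set of indices assigned to pairs that are not exposed. Superadditivity of $f$, applied on each exposed pair, gives the second inequality in \eqref{eq:triangles}.

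If $r$ is assigned to $(i,j)$ and $\rho_i,\rho_j\le t_r/4$, then $g_{ij}\ge t_r\ge2(\rho_i+\rho_j)$, so the pair is exposed. Thus an index $r\in\mathcal M$ assigned to $(i,j)$ satisfies
\[
t_r<4\min\{\rho_i,\rho_j\},\qquad g_{ij}<4\max\{\rho_i,\rho_j\}.
\]
The sum of $t_r^2$ over the indices assigned to such a pair is therefore at most $16\rho_i\rho_j$. Hence
\[
\sum_{r\in\mathcal M}t_r^2\le16\Bigl(\sum_i\rho_i\Bigr)^2=\frac{2304\,n^2\overline t^{\,2}}{k^2}\le\frac{n\overline t^{\,2}}{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:value}]
Write $\mathcal V:=\mathcal V_\phi(\pi,k,h)$. We apply \eqref{eq:orlicz} to three reversible baselines with positive entries. Every balanced partition satisfies $1-\bpi(i)\ge(k-1)/(2k)\ge1/4$.

First let $P:=(h/2)I+(1-h/2)\Pi$. Then $h(P)\le h/2+\pi_1\le h$, and for every $i$,
\[
Y(i,i)=\frac h2\,\bpi(i)\bigl(1-\bpi(i)\bigr)\ge\frac h{16k}.
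\]
This gives $\mathcal V\gtrsim kf(h/k)$.

Next let $P:=(G_0+\Pi)/2$, where $G_0$ is the Gibbs kernel of the partition into $\{x_1\}$ and its complement. Then $h(P)\le2\pi_1\le h$. If $x_1\in\mathcal O_i$, then
\[
Y(i,i)=\frac12\Bigl(\pi_1+\frac{(\bpi(i)-\pi_1)^2}{1-\pi_1}-\bpi(i)^2\Bigr)=\frac{\pi_1(1-\bpi(i))^2}{2(1-\pi_1)}\ge\frac{\pi_1}{32}.
\]
This gives $\mathcal V\gtrsim f(\pi_1)$.

Finally, let $n:=\lfloor\min\{N/3,2^{-16}k^2\}\rfloor$. We claim that
\begin{equation}\label{eq:claim}
\mathcal V\gtrsim\sum_{r=1}^nf(\pi_{3r}).
\end{equation}
This is trivial for $n=0$. Otherwise, take the baseline of Proposition~\ref{prop:triangles} and any balanced partition. By regularity, it suffices to show that $\sum_{r\notin\mathcal M}f(t_r)\gtrsim\sum_{r=1}^nf(t_r)$.

In case (a), we have $f(z)\le f(\overline t/4)(1+16z^2/\overline t^{\,2})$ for all $z\ge0$. By \eqref{eq:triangles}, convexity, and Jensen's inequality,
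\[
\sum_{r\in\mathcal M}f(t_r)\le2nf(\overline t/4)\le\frac n2f(\overline t)\le\frac12\sum_{r=1}^nf(t_r).
\]
In case (b), the Cauchy--Schwarz inequality and \eqref{eq:triangles} give $\sum_{r\in\mathcal M}t_r\le n\overline t/4$. Jensen's inequality then gives $\sum_{r\notin\mathcal M}f(t_r)\ge nf(3\overline t/4)$. Since $t_r\le\kappa\overline t$ for all $r$, this is at least a constant multiple of $\sum_rf(t_r)$. This proves \eqref{eq:claim} in both cases.

The choice of $n$ gives $\min\{N,k^2\}\le2^{16}(3n+2)$. Since $f(\pi_r)$ is nonincreasing in $r$ and vanishes for $r>N$,
\[
\sum_{r=1}^{k^2}f(\pi_r)\le2^{16}\sum_{r=1}^{3n+2}f(\pi_r)\le2^{16}\Bigl(2f(\pi_1)+3\sum_{r=1}^nf(\pi_{3r})\Bigr)\lesssim\mathcal V.
\]
Together with the bound from the first baseline, this completes the proof.
\end{proof}

For $\phi(u)=u^2$, we have $\psi(z)=z^2$. Thus, for every $\pi$, every $k$ with $2\le k\le1/(2\pi_1)$, and every $h\in[2\pi_1,1]$,
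\[
\sup_{P\in\mathcal S(\pi):\ h(P)\le h}\ \min_{\mathcal O\in\mathcal B_k}\Fpi{GPG-\Pi}^2\asymp kh^2+k^2\sum_{r=1}^{k^2}\pi_r^2.
\]
For $u^p$ with $p>2$, we do not know whether \eqref{eq:main} is sharp without the condition in (b).

\subsection{The order of optimization and the square-root transition}

The bound on holding does not by itself lower the min--max value. The gain in Theorem~\ref{thm:value} comes from choosing the partition after the baseline.

\begin{prop}[Min--max value with bounded holding]\label{prop:minmax}
Let $2\le k\le1/(4\pi_1)$, $0\le h\le1$, and $\mathcal O\in\mathcal B_k$. For every generator,
\[
\max_{P\in\mathcal S(\pi):\ h(P)\le h}\Dphi(GPG\|\Pi)=\Dphi(G\|\Pi).
\]
If $\phi$ is regular, this quantity has order $\psi(k)/k$.
\end{prop}

\begin{proof}
The inequality $\Dphi(GPG\|\Pi)\le\Dphi(G\|\Pi)$ for all $P\in\mathcal S(\pi)$ is \cite[Proposition~5.1]{CW}. To attain it, divide a circle of circumference $\bpi(i)$ into arcs of lengths $\pi(x)$, $x\in\mathcal O_i$. For $x,y\in\mathcal O_i$, let $\pi(x)P(x,y)$ be the length of the part of arc $x$ that is antipodal to arc $y$. Set $P(x,y):=0$ for states in different blocks. The resulting kernel is reversible and satisfies $GPG=G$. Since $\pi_1\le\bpi(i)/2$, it has $h(P)=0$.

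For this kernel, $Y=\diag(\bpi)-\bpi\,\bpi^\top$. Its diagonal entries have order $1/k$, and its other entries have absolute value at most $4/k^2$. By \eqref{eq:orlicz} and $k^2f(1/k^2)\le kf(1/k)$, the divergence has order $kf(1/k)=\psi(k)/k$.
\end{proof}

\begin{corollary}[Uniform target]\label{cor:uniform}
Let $\pi$ be uniform on $N$ states, let $2\le k\le N/2$, and put $\tau:=k^2/N$. For every regular generator,
\[
\mathcal V_\phi(\pi,k,2/N)\asymp\frac{\psi(\tau)}{\max\{1,\tau\}}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:value}(b) with $\kappa=1$. The sum over states is $\min\{N,k^2\}f(1/N)$, which is the displayed expression. The holding term satisfies $kf(2/(kN))\le f(2/N)\lesssim f(1/N)$ and is absorbed.
\end{proof}

Table~\ref{tab:orders} lists the resulting orders. For these generators, the max--min value tends to zero exactly when $k=o(\sqrt N)$, that is, when the blocks contain many more than $\sqrt N$ states. The min--max value remains bounded away from zero throughout the range of the table.

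\begin{table}[htbp]
\centering
\caption{Orders of the two values for uniform $\pi$, balanced partitions, $h=2/N$, and $2\le k\le N/4$. The constants depend only on the generator.}
\label{tab:orders}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Generator $\phi(u)$ & Min--max & Max--min, $k\le\sqrt N$ & Max--min, $k\ge\sqrt N$\\
\midrule
$u\log u$ & $\log k$ & $k^4/N^2$ & $\log(1+k^2/N)$\\
$u^p$, $p>1$ & $k^{p-1}$ & $k^4/N^2$ & $(k^2/N)^{p-1}$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
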